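# No free lunch in the design of experiments: a proof from a single subject

Claude

*Autonomous unpublished manuscript*

**Summary.** The no-free-lunch theorem of Kallus (2018) says that complete randomization has minimax variance among *a priori* balancing designs when nothing links outcomes to covariates. We give a simpler proof of the whole theorem. If only one subject has non-zero outcomes, then all designs have the same variance. This alone proves the theorem's first assertion, with no symmetrization, convexity or eigenvalues. The same observation fixes one of the two coefficients of a symmetric quadratic form, and constant outcomes fix the other. That one step yields both the general assertion for seminorms and the variance formula behind the factor $n-1$ for a fixed partition. The argument carries over to several treatments and unequal groups.

## 1. Introduction

An experimenter who blocks, matches or rerandomizes is betting that baseline covariates say something about outcomes. Kallus (2018) founded his theory of *a priori* balance on a result, his theorem 1, which shows that the bet can be lost. It makes three assertions. Complete randomization is minimax when outcomes are normalized by the variance that they produce under complete randomization. It is also minimax over the ball of any permutation invariant seminorm. And a design that uses just one partition of $n$ subjects is worse, in the first sense, by a factor of exactly $n-1$.

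Results of this kind have been proved in two ways. The first is to symmetrize the design. This goes back to Blackwell and Girshick (1954) in sampling, and invariance was developed for experiments by Wu (1981), Li (1983) and Bai (2023). Kallus (2018, 2021) combined symmetrization with convexity of the worst-case variance, and Nordin and Schultzberg (2022) averaged over families of designs that use every assignment equally often. The second way, which suits Euclidean constraints, is to study the largest eigenvalue of the covariance matrix of the assignment (Efron, 1971; Kapelner *et al.*, 2021; Harshaw *et al.*, 2024). Kallus (2021), section 4, obtained the factor $n-1$ from these matrices. Hull (2026) treated a different problem, with bounded outcomes and group sizes free to vary, in which independent assignment is minimax.

Here we start from one outcome table that serves against every design. A lone subject with non-zero outcomes cannot be balanced against anyone, so the design has no influence on the variance. This settles the first assertion immediately. Together with the fact that identical subjects cause no error, it also determines the only formula that the other two assertions need. The proof, in Section A, uses no outside result other than the Cauchy–Schwarz inequality. Section 2.2.2 sets out what it saves and what it borrows.

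## 2. Minimax variance in the absence of structure

We use the setting of Kallus (2018). There are two treatments and an even number $n\geq 2$ of subjects, with baseline covariates $X$. The potential outcomes form a matrix $Y\in\mathbb R^{n\times2}$, where $Y_{ik}$ is the response of subject $i$ to treatment $k$. Subject $i$ receives treatment $W_i$, and we put $u_i=1$ if $W_i=1$ and $u_i=-1$ if $W_i=2$. The estimand and the estimator are

$$
\mathrm{SATE}=\frac1n\sum_{i=1}^n(Y_{i1}-Y_{i2}),\qquad
\hat\tau=\frac2n\sum_{i:W_i=1}Y_{i1}-\frac2n\sum_{i:W_i=2}Y_{i2}.
$$

We hold $X$ fixed, so a design is a distribution $\sigma$ for $u$.

*Assumption 1.* Given $X$,

(a) $u$ is independent of $Y$,

(b) $u$ and $-u$ have the same distribution and

(c) $\sum_i u_i=0$.

Complete randomization, CR, is the uniform distribution on all sign vectors that satisfy condition (c).

Put $y_i=(Y_{i1}+Y_{i2})/n$. Then

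$$
\hat\tau=\frac1n\sum_{i=1}^n\{(1+u_i)Y_{i1}-(1-u_i)Y_{i2}\}=\mathrm{SATE}+u^{\mathrm T}y .
$$

Conditions (a) and (b) give $\mathbb E[u\mid X,Y]=0$, so

$$
\operatorname{var}(\hat\tau\mid X,Y)=v_\sigma(y):=\sum_u\sigma(u)\,(u^{\mathrm T}y)^2. \tag{2.1}
$$

Every $y\in\mathbb R^n$ arises from some $Y$. For a permutation matrix $P$, replacing $Y$ by $PY$ replaces $y$ by $Py$.

### 2.1. The no-free-lunch theorem

We write suprema because the variance can be unbounded on the ball of a seminorm.

*Theorem 1* (Kallus, 2018). Let $V>0$, and consider the designs that satisfy assumption 1.

(a) Complete randomization minimizes

$$
\sup\{\operatorname{var}(\hat\tau\mid X,Y):\operatorname{var}(\hat\tau^{\mathrm{CR}}\mid X,Y)=V\}. \tag{2.2}
$$

(b) Let $\|\cdot\|$ be a seminorm on $\mathbb R^{n\times 2}$ with $\|PY\|=\|Y\|$ for every permutation matrix $P$. Complete randomization minimizes

$$
\sup\{\operatorname{var}(\hat\tau\mid X,Y):\|Y\|\leq V\}.
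$$

(c) If a design chooses between one assignment and its negative by a fair coin, then expression (2.2) equals $V(n-1)$, and this value is attained.

### 2.2. Outcomes on which all designs agree

Let $e_i$ be the $i$th unit vector and $\mathbf 1$ the vector of ones. Since $u_i^2=1$ and $\sum_iu_i=0$, every design satisfies

$$
v_\sigma(e_i)=1\quad(i=1,\dots,n),\qquad v_\sigma(\mathbf 1)=0. \tag{2.3}
$$

The first equality is all that part (a) requires. For parts (b) and (c), note that a quadratic form symmetric in $y_1,\dots,y_n$ has only two coefficients, so the two values in expression (2.3) determine it. Both $v_{\mathrm{CR}}$ and the average of $v_\sigma$ over rearrangements of $y$ are such forms. Reading off the coefficients therefore shows that they are equal and computes them at the same time.

#### 2.2.1. Example 1

Let $n=4$. A design gives probabilities $\theta_1,\theta_2,\theta_3$ to the three partitions into pairs, and

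$$
v_\sigma(y)=\theta_1(y_1+y_2-y_3-y_4)^2+\theta_2(y_1-y_2+y_3-y_4)^2+\theta_3(y_1-y_2-y_3+y_4)^2 .
$$

At $y=e_1$ the variance is 1 whatever the design. At the rearrangements of $y=(1,1,-1,-1)$ it is $16\theta_1$, $16\theta_2$ or $16\theta_3$. These values always average to $16/3$, the variance under complete randomization. A fixed partition can incur 16, which is $n-1=3$ times as much.

The example also shows why part (b) needs more than one subject. Under the constraint $\max_i|y_i|\leq1$, a lone subject forces a variance of only 1, whereas the minimax value is $16/3$.

#### 2.2.2. Aside: comparison with earlier proofs

The proof in Kallus (2018) starts from the variance formula for complete randomization and uses it to turn the constraint in part (a) into a seminorm ball. It then takes a minimizing design, averages its permuted copies, shows by convexity that the average is still optimal, and identifies the average as complete randomization.

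The shortest complete proof that we can assemble from earlier work has four steps:

(i) show that a uniformly permuted assignment is completely randomized;

(ii) bound a maximum over permutations from below by the mean;

(iii) compute the covariance matrix of complete randomization, and from it the variance formula;

(iv) apply the Cauchy–Schwarz inequality.

There, parts (a) and (b) use steps (i) and (ii), and part (c) uses steps (iii) and (iv). The spectral proof of part (a) uses step (iii) and a trace bound on an eigenvalue. Our proof of part (a) uses none of these. For the rest of the theorem, one reading of two coefficients replaces both step (i) and step (iii).

We retain steps (ii) and (iv), which are classical. For part (b) in isolation, our argument is about as long as the usual averaging argument. The savings are in part (a) and in the theorem taken as a whole.

The identity (A.1) that we derive on the way is known. Its second equality is the variance formula of Neyman (1923) for equal groups. Its first equality is closely related to theorem 1 of Nordin and Schultzberg (2022), and has a counterpart for systematic sampling from a randomly ordered population (Madow and Madow, 1944). Both also follow from the permutation variance of a correlation coefficient (Pitman, 1937). Finding a symmetric form from special values is a standard device, and $u_i^2=1$ is what fixes the trace in spectral proofs. What we have not seen elsewhere is the use of a single subject to settle part (a) outright and to organize the rest of the proof.

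## 3. More treatments and unequal groups

The same two kinds of outcome table suffice more generally. This section is not needed for theorem 1.

Let there be $m\geq2$ treatments, with prescribed positive group sizes $n_1,\dots,n_m$ that sum to $n$, and let $Y\in\mathbb R^{n\times m}$. Let $\hat\tau$ be the difference between the observed means of groups 1 and 2. Complete randomization is now uniform over the assignments with these sizes.

*Theorem 2.* Consider the designs that have the prescribed group sizes, make $W$ independent of $Y$ given $X$, and satisfy $\mathbb P(W_i=k\mid X)=n_k/n$ for all $i$ and $k$. Parts (a) and (b) of theorem 1 hold for this class, with $\mathbb R^{n\times m}$ in place of $\mathbb R^{n\times2}$. If the groups are of equal size and a design only permutes the treatment labels of a fixed partition uniformly at random, then expression (2.2) equals $V(n-1)/(m-1)$.

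The minimax statements here are of the type studied by Wu (1981) and Bai (2023). We include them because their proof needs no further idea.

## 4. Concluding remarks

A design reduces variance by offsetting one subject against another. It can do nothing about a lone subject, and it has nothing to do when all subjects are alike. The first fact makes complete randomization minimax relative to its own variance. The two together fix the variance of every design on average over rearrangements of the outcomes, so a gain on one arrangement is paid for on another.

## A. Proofs

*Proof of theorem 1.* By equation (2.1) the variance is $v_\sigma(y)$. By expression (2.3), $v_\sigma(e_i)=1$ and $v_\sigma(\mathbf 1)=0$ for every design.

(a) At $y=\sqrt V e_1$ every design, including CR, has variance $V$. This point is therefore feasible, and expression (2.2) is at least $V$ for every design. For CR it equals $V$ by definition.

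(b) The average of $v_\sigma(Py)$ over all permutation matrices $P$ is a quadratic form that is symmetric in $y_1,\dots,y_n$. It therefore equals

$$
\alpha\sum_iy_i^2+\beta\sum_{i\neq j}y_iy_j,
$$

where the second sum is over ordered pairs. Taking $y=e_1$ gives $\alpha=1$, and taking $y=\mathbf 1$ gives $\beta=-1/(n-1)$. So the average does not depend on $\sigma$. For CR, which treats the subjects symmetrically, each term of the average is $v_{\mathrm{CR}}(y)$. Hence, with $\bar y=\sum_iy_i/n$,

$$
\frac1{n!}\sum_Pv_\sigma(Py)=v_{\mathrm{CR}}(y)=\frac n{n-1}\sum_{i=1}^n(y_i-\bar y)^2. \tag{A.1}
$$

If $\|Y\|\leq V$, then some $P$ has $v_\sigma(Py)\geq v_{\mathrm{CR}}(y)$, and $\|PY\|\leq V$ as well. The supremum for $\sigma$ is thus at least the supremum for CR.

(c) Let $\sigma$ be supported on $\pm u$. By $\sum_iu_i=0$, the Cauchy–Schwarz inequality and equation (A.1),

$$
v_\sigma(y)=\Big\{\sum_iu_i(y_i-\bar y)\Big\}^2\leq n\sum_i(y_i-\bar y)^2=(n-1)\,v_{\mathrm{CR}}(y).
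$$

Equality holds at $y=n^{-1}\sqrt{V(n-1)}\;u$, where $v_{\mathrm{CR}}(y)=V$. $\square$

*Proof of theorem 2.* Write $Y_i$ for row $i$ of $Y$ and $\bar Y$ for the mean row. For $r\in\mathbb R^m$ put

$$
g(k,r)=\Big\{\frac{\mathbb I(k=1)}{n_1}-\frac1n\Big\}r_1-\Big\{\frac{\mathbb I(k=2)}{n_2}-\frac1n\Big\}r_2 .
$$

Then $\hat\tau-\mathrm{SATE}=\sum_ig(W_i,Y_i)$, and each term has mean zero under the design. The quadratic form $A(r)=\mathbb E[g(W_i,r)^2]$ depends on neither $i$ nor the design, and it is non-zero because $0<n_1<n$. The variance $v_\sigma(Y)$ equals $A(r)$ when one row is $r$ and the others vanish. It equals 0 when all rows are equal. A single non-zero row with $A(r)=V$ proves part (a).

The average of $v_\sigma(PY)$ over $P$ is a quadratic form that is symmetric in the rows. It therefore equals $\sum_iC(Y_i)+\sum_{i\neq j}B(Y_i,Y_j)$ for a quadratic form $C$ and a symmetric bilinear form $B$. The two kinds of table give $C=A$ and $B(r,r)=-A(r)/(n-1)$, which determines $B$. As before,

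$$
\frac1{n!}\sum_Pv_\sigma(PY)=v_{\mathrm{CR}}(Y)=\frac n{n-1}\sum_{i=1}^nA(Y_i-\bar Y),
$$

and part (b) follows.

Finally, fix a partition into $m$ groups of size $p=n/m$, and let $T_h$ be the sum of the rows in group $h$. The error is $\sum_hg(L_h,T_h)$, where $L$ is a uniform permutation of the labels. Its variance is a quadratic form that is symmetric in $T_1,\dots,T_m$. It equals $A(r)$ when one total is $r$ and the others vanish. It equals 0 when all totals are equal, since $\sum_kg(k,r)=0$. The same two evaluations, followed by the Cauchy–Schwarz inequality, give

$$
v_\sigma(Y)=\frac m{m-1}\sum_{h=1}^mA(T_h-p\bar Y)\leq\frac{mp}{m-1}\sum_{i=1}^nA(Y_i-\bar Y)=\frac{n-1}{m-1}\,v_{\mathrm{CR}}(Y).
$$

Equality holds when the rows equal $r$ in one group and vanish elsewhere. Choose $r$ with $A(r)>0$ and scale it so that $v_{\mathrm{CR}}(Y)=V$. $\square$
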